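# The price of a soup: exact worst-case regret of token-level merging for KL-regularized policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarded soups fine-tune one policy per reward and interpolate the weights, on the hypothesis that $N$ trainings cover the Pareto front. We determine what this method, and every other token-level merging rule, can guarantee for autoregressive policies. We assume rewards in $[0,1]$, a KL penalty $\beta$ and exactly optimal fine-tunings, and we study soups whose logits are affine in the weights.

The soup whose coefficients equal the user's preference has worst-case regret exactly $\beta(e^\Lambda-1-\Lambda)$, where $e^\Lambda=\cosh\frac1{2\beta}$ for two equally weighted rewards. We also compute the exact minimax regret over all token-level rules, for any fixed library of fine-tunings. For the $N$ experts it is at most $\beta\Lambda$. For $\beta\le\varepsilon\le1/4000$, the smallest fixed library with regret $\varepsilon$ at every preference has log-size $\Theta(\min\{N\log\frac1\varepsilon,\log\binom{N+\lceil1/\beta\rceil}{N}\})$.

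Under a bounded-influence assumption, in contrast, soups have regret $O((\beta T)^{-3})$ on responses of length $T$, once $\beta T$ is large. Finally, a *guarded soup* never has more than twice the soup's regret, and is minimax optimal for the $N$ experts up to a universal factor.

## 1 Introduction

Users of a language model disagree about how its rewards should be weighted. Multi-objective reinforcement learning (MORL) handles this with one fine-tuning per weighting, which is expensive. Ramé et al. [1] proposed *rewarded soups*: train $N$ experts, one per reward, and interpolate their weights once the preference is known. The method rests on two working hypotheses. The first, linear mode connectivity, says that a soup earns at least the interpolated rewards. The second says that soups cover the Pareto front.

**The gap between tokens and responses.** The theory in [1] treats quadratic functions of the weights. A different justification is available for KL-regularized fine-tuning, where the Pareto-optimal policies are the geometric means of the experts' distributions over *whole responses* [2]. However, interpolating logits takes a geometric mean *at each token* and renormalizes it. Decoding-time methods make the same substitution [2, 3]. We ask how much it costs, whether another rule does better, and how many fine-tunings are really needed.

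**Contributions.** We work with bounded rewards and exactly optimal KL-regularized fine-tunings, and we identify soups with logit interpolation.

- We compute the worst-case regret of the soup with coefficients equal to the preference, for every $N$ and $\beta$ (Theorem 1). It can be exponential in $1/\beta$.
- We compute the minimax regret over all token-level rules, for any fixed library of fine-tunings (Theorem 2). For the $N$ experts, a suitably weighted coin flip between them is exactly optimal.
- We determine the size of the smallest such library that covers the front to accuracy $\varepsilon\in[\beta,1/4000]$, up to a constant factor in the exponent (Theorem 3). For large $N$ it is $N^{\Theta(1/\beta)}$.
- We prove both hypotheses, up to lower-order terms, for long responses under a bounded-influence assumption (Theorem 4). We then give one rule that keeps the resulting regret bound and is minimax optimal for the experts up to a constant (Theorem 5).

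All proofs are in the Appendix.

## 2 Merging fine-tuned policies

### 2.1 KL-regularized fine-tuning with several rewards

Fix a prompt. An *instance* consists of a finite vocabulary $\Sigma$, a length $T$, a base policy $\pi_0$ on $\Sigma^T$, and rewards $r=(r_1,\dots,r_N):\Sigma^T\to[0,1]^N$. Shorter responses are padded, and only prefixes of positive base probability are considered. We write $\mathbb E_0$ and $\mathrm{Var}_0$ for moments under $\pi_0$.

The training objectives are $R_i(q)=\mathbb E_q r_i-\beta\,\mathrm{KL}(q\|\pi_0)$. For a preference $\mu$ in the simplex $\Delta_N$, the maximizer of $\sum_i\mu_iR_i$ is $\pi_\mu\propto\pi_0e^{\langle\mu,r\rangle/\beta}$. These policies form the Pareto front. The *regret* of a policy $q$ is

$$\mathrm{Reg}_\mu(q)=\sum_i\mu_i\big(R_i(\pi_\mu)-R_i(q)\big)=\beta\,\mathrm{KL}(q\|\pi_\mu).$$

For scale, the base policy always has regret at most $1$.

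**Rewarded soup.** The expert $\pi_i$ is the maximizer of $R_i$. For $\lambda\in\Delta_N$, the soup draws token $v$ after prefix $s$ with probability

$$q_\lambda(v|s)=e^{c(s)}\prod_i\pi_i(v|s)^{\lambda_i},\qquad c(s)=-\log\sum_v\prod_i\pi_i(v|s)^{\lambda_i}\ge0 .$$

This is exactly weight interpolation when the model can represent the experts and its logits are affine in the trained weights. Tabular softmax policies, last-layer fine-tuning and linearized networks all have affine logits. We call $c(s)$ the *conflict* at $s$, and write $D(s)$ for the sum of $c$ over the proper prefixes of $s$.

In this setting the hypotheses of [1] require the following.

- **(H1)** $R_k(q_\lambda)\ge\sum_i\lambda_iR_k(\pi_i)$ for all $k$ and $\lambda$.
- **(H2)** For each $\mu$, some $\lambda$ has $\mathrm{Reg}_\mu(q_\lambda)=0$.

**Libraries and token-level rules.** A *library* $\mathcal L$ is a list of continuous functions $\rho_1,\dots,\rho_M$ on $[0,1]^N$, fixed before the instance. Put $f_j=e^{\rho_j/\beta}$ and $f_0=1$. Fine-tuning on the reward $\rho_j(r)$ gives the *ingredient* $\pi^{(j)}\propto\pi_0f_j(r)$. The experts correspond to $\rho_j(r)=r_j$, and MORL runs to linear $\rho_j$.

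A *token-level rule* chooses the next-token distribution at $s$ as an arbitrary function of:

- the preference $\mu$ and the prefix $s$;
- the optimal training values $\beta\log\mathbb E_0f_j(r)$;
- the next-token distributions of the base policy and of all ingredients, at $s$ and at its prefixes.

This includes averaging logits or probabilities, extrapolating with negative coefficients, and routing between ingredients according to their predictions.

### 2.2 Worst-case properties

#### 2.2.1 The regret of rewarded soups

Define

$$\Lambda_\mu=\max_P\Big[\sum_i\mu_i\log\mathbb E_Pe^{r_i/\beta}-\log\mathbb E_Pe^{\langle\mu,r\rangle/\beta}\Big],\tag{1}$$

where $P$ ranges over laws of $r\in[0,1]^N$. By Carathéodory's theorem, some maximizer has finite support.

For $\mu=(\frac12,\frac12)$ we have $e^{\Lambda_\mu}=\cosh\frac1{2\beta}$. The upper bound follows from the AM–GM inequality and $\frac12(e^{r_1/\beta}+e^{r_2/\beta})\le e^{(r_1+r_2)/2\beta}\cosh\frac1{2\beta}$. The uniform law on $\{(1,0),(0,1)\}$ attains it.

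**Theorem 1 (Exact regret of soups).** *Let $\beta>0$, $\mu\in\Delta_N$ and $\Lambda=\Lambda_\mu$. Over all instances,*

$$\sup\ \mathrm{Reg}_\mu(q_\mu)=\beta\,(e^\Lambda-1-\Lambda).$$

*Over instances of length $T$, the supremum lies between $\beta((1-e^{-1})\Psi_T-\Lambda)$ and $\beta\Psi_T$, where $\Psi_T=T\log(1+(e^\Lambda-1)/T)$.*

The extremal behaviour is procrastination. Each expert vetoes the others' ways of finishing, all of them tolerate a filler token, and the soup keeps emitting it. The exponential cost is paid through the KL penalty, but the same mechanism also destroys the raw rewards.

**Proposition 1 (Failure of H1).** *For every $\delta\in(0,\frac13)$ there is an instance with two rewards and three tokens such that, for all small enough $\beta$, each expert has $\mathbb E_{\pi_i}r_i\ge1-\delta$, while every soup with $\min_i\lambda_i\ge\delta$ has $\mathbb E_{q_\lambda}r_k\le\delta$ for both $k$. The KL penalties tend to $0$ with $\beta$.*

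#### 2.2.2 The best possible merging rule

Put $g_\mu(r)=e^{\langle\mu,r\rangle/\beta}$. Let $\Lambda_\mu(\mathcal L)$ be the least $\Lambda$ for which some $h\in\mathrm{span}(f_0,\dots,f_M)$ satisfies

$$h\le g_\mu\le e^\Lambda h\quad\text{on }[0,1]^N.\tag{2}$$

The minimum exists by compactness. The logarithm of Specht's ratio [9] is

$$S(\Lambda)=\max_{0\le p\le1}\big[\log(1+p(e^\Lambda-1))-p\Lambda\big]=\log\frac{e^\Lambda-1}{\Lambda}+\frac{\Lambda}{e^\Lambda-1}-1 ,$$

with $S(0)=0$. It satisfies $\log\cosh(\Lambda/2)\le S(\Lambda)\le\Lambda$.

**Theorem 2 (Exact minimax regret).** *For every library $\mathcal L$, every $\beta>0$ and every $\mu$,*

$$\min_{\text{token-level rules}}\ \sup_{\text{instances}}\ \mathrm{Reg}_\mu=\beta\,S(\Lambda_\mu(\mathcal L)).$$

*The minimum is attained by a linear combination, possibly signed, of the response distributions of the base policy and the ingredients.*

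*For the library of $N$ experts, $\Lambda_\mu(\mathcal L)=\Lambda_\mu$. An optimal rule picks one expert for the whole response, choosing $i$ with probability proportional to $\mu_i\mathbb E_0e^{r_i/\beta}/\mathbb E_Pe^{r_i/\beta}$, where $P$ maximizes (1). Moreover, $\sup_{\text{instances}}\min_\lambda\mathrm{Reg}_\mu(q_\lambda)\ge\beta S(\Lambda_\mu)$.*

**Remark 1.** The last claim refutes H2 even when $\lambda$ is tuned on the instance. For $\mu=(\frac12,\frac12)$, the bound tends to $\frac12$ as $\beta\to0$.

**Remark 2.** Take $\mu=(\frac12,\frac12)$ and $\beta=0.05$. The coin flip has worst-case regret about $0.30$. That of $q_\mu$ is about $550$, and already exceeds $5$ at $T=32$.

## 3 Consequences for multi-reward fine-tuning

### 3.1 Efficiency: how many fine-tunings cover the front?

Ramé et al. suggest adding MORL runs as extra ingredients when the budget allows. Let $M(N,\beta,\varepsilon)$ be the smallest size of a library for which some token-level rule has regret at most $\varepsilon$, on every instance and for every preference.

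**Theorem 3 (Number of fine-tunings).** *For $N\ge2$ and $0<\beta\le\varepsilon\le1/4000$,*

$$\log\big(1+M(N,\beta,\varepsilon)\big)=\Theta\left(\min\left\{N\log\frac1\varepsilon,\ \log\binom{N+\lceil1/\beta\rceil}{N}\right\}\right),$$

*with universal constants. The upper bound uses only MORL runs.*

*The lower bound also holds for rules that search. Before each token, such a rule may adaptively inspect up to $e^{\varepsilon/\beta}$ complete responses, with their rewards and all next-token distributions along them.*

There are two regimes. If $N\le\varepsilon/\beta$, one needs $(1/\varepsilon)^{\Theta(N)}$ fine-tunings, so merging improves on a plain MORL grid by at most a constant factor in the exponent. If $N\ge\beta^{-2}$, the answer is $N^{\Theta(1/\beta)}$. Polynomially many fine-tunings then suffice for fixed $\beta$, whatever the length, vocabulary and base policy.

### 3.2 Long responses: when soups succeed

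The worst case favours the coin flip, whereas soups work well in experiments. We now give a regime in which soups are provably much better.

For a function $F$ of the tokens, let $\delta_iF$ be its largest change when token $i$ is replaced. For $i\ne k$, let $\delta_{ik}F$ be its largest absolute mixed second difference in tokens $i$ and $k$. Set $\delta_{ii}F=0$.

Let $C_{ji}$ and $C_{jik}$ be the same quantities for the distribution $\pi_0(\cdot|y_{<j})$, measured in half the $\ell_1$ norm. The matrix $C$ is strictly lower triangular. Its resolvent $\Gamma=\sum_{n\ge0}C^n$ adds up direct and indirect influences.

**Assumption 1 (Bounded influence).** The base policy has full support, and for some $K\ge1$:

1. All row and column sums of $\Gamma$ are at most $K$.
2. $\sum_{j,k}C_{jik}\le K$ for all $i$.
3. Each reward $r_n$ has $\delta_ir_n\le K/T$ and $\sum_k\delta_{ik}r_n\le K/T$ for all $i$.

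**Lemma 1 (Transformers).** *Consider fixed causal transformers with softmax attention, smooth tokenwise maps, and uniformly bounded token and position embeddings. Let one of them generate $\pi_0$ after a prompt of at least $T$ tokens. Let each reward be a smooth $[0,1]$-valued head of such a transformer, read at a fixed token appended to the prompt and response. Then Assumption 1 holds with $K$ independent of $T$.*

**Theorem 4 (Both hypotheses, up to lower-order terms).** *Under Assumption 1, suppose that $\eta=1/(\beta T)$ is at most a constant $\eta_0(K)>0$. Then, for all $\lambda,\mu\in\Delta_N$ and all $k$,*

$$\mathrm{Reg}_\mu(q_\mu)=O(\eta^3),\tag{3}$$

$$\mathrm{Reg}_\mu(q_\lambda)=\frac\eta2\,T\,\mathrm{Var}_0\langle\lambda-\mu,r\rangle+O(\eta^2),\tag{4}$$

$$R_k(q_\lambda)-\sum_i\lambda_iR_k(\pi_i)=\frac\eta2\sum_i\lambda_i\,T\,\mathrm{Var}_0\big(r_i-\langle\lambda,r\rangle\big)+O(\eta^2).\tag{5}$$

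*The constants depend only on $K$.*

**Remark 3.** Suppose that the quantities $T\,\mathrm{Var}_0(r_i-\langle\mu,r\rangle)$ are of order one. By (4), each expert then has regret of order $\eta$. So does every coin flip once $T\eta^2\gg\log N$, because mixing $N$ policies lowers their average KL divergence to $\pi_\mu$ by at most $\log N$. The soup is better by a factor $O(\eta^2)$, and (5) gives H1 at $\lambda=\mu$ with a positive margin. The divergences $\mathrm{KL}(\pi_i\|\pi_\mu)\asymp T\eta^2$ can be arbitrarily large here.

### 3.3 Guarded soups

The conflict is available during decoding, so procrastination can be detected. The **guarded soup** $\bar q_\mu$ works as follows.

1. Follow $q_\mu$ as long as $D(s)+c(s)\le2\Lambda_\mu$.
2. At the first prefix $s$ where this fails, pick one expert and let it finish the response. Use the probabilities of Theorem 2, multiplied by $\pi_i(s)$ and renormalized.

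**Theorem 5 (Guarded soups).** *On every instance,*

$$\mathrm{Reg}_\mu(\bar q_\mu)\le\min\{2\,\mathrm{Reg}_\mu(q_\mu),\ 4\beta\Lambda_\mu\}.$$

*Hence $\bar q_\mu$ satisfies (3) under the conditions of Theorem 4. Its worst-case regret is within a universal factor of the minimax value $\beta S(\Lambda_\mu)$ for the $N$ experts.*

## 4 Related work

**Theory of soups.** Ramé et al. [1] analyze quadratic rewards with isotropic or co-diagonalizable Hessians. Xie et al. [4] study ingredients trained on mixed rewards in the isotropic model. Shi et al. [2] show that parameter merging need not be optimal. They derive the response-level optimum and approximate it token by token, as Liu et al. [3] do for a single reward. Chow et al. [5] bound the error of logit mixtures through the approximation error of a spectral representation. Theorems 1–3 instead give worst-case values with matching lower bounds.

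**Composition in entropy-regularized RL.** Haarnoja et al. [6] bound the loss from averaging soft Q-functions by accumulated divergences between the experts. Hunt et al. [7] give the exact correction, and identity (6) below is a form of their result. That exponentiated values combine linearly is due to Todorov [8]. Theorem 2 shows that this form of composition is minimax optimal among all token-level rules.

**Techniques.** The duality between uniform approximation and moment matching is standard in minimax statistics [10]. Theorem 3 uses Bos's bound for interpolation on a simplex [11] and a version of Sherstov's pattern matrix method [12]. We reprove what we need from both. Influence matrices come from concentration for dependent variables [13], and Lemma 1 adds second differences to a sensitivity estimate of Hahn [14].

## 5 Discussion: limitations

**Nonlinear networks.** Our statements about weight interpolation need logits that are affine in the weights. A nonlinear soup need not be a token-level rule, since weights can carry information that the predictions do not reveal. Lemma 1 concerns the base policy and the reward models, and does not remove this restriction.

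**Idealized training.** Ingredients are exact optimizers, and the library does not adapt to the instance. The latter models a library that must serve arbitrary prompts.

**Sharpness.** Theorem 3 is tight only up to constants in the exponent. The constant $K$ in Lemma 1 can be very large when attention is sharp, so Theorem 4 identifies a mechanism without certifying any deployed model.

## 6 Conclusion

For KL-regularized autoregressive policies, logit interpolation is nearly Pareto-optimal when influences are bounded and $\beta T$ is large. In the worst case it is exponentially worse than choosing an expert at random, and a simple guard removes this failure. Covering the front on all instances requires more fine-tunings than rewards, whatever token-level rule is used, and Theorem 3 quantifies how many.

## Appendix A: Proofs

Throughout, $B=1/\beta$, $g=g_\mu$, and $P(f)$ is the mean of $f$ under $P$. The oscillation of a function is its maximum minus its minimum. Cases with $\Lambda=0$ are immediate and are left aside.

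### A.1 Proof of Theorem 1

Take $\lambda=\mu$, and write $q=q_\mu$ and $f_i=e^{Br_i}$.

**First step: an identity.** Let $P_s$ be the law of $r$ under $\pi_0(\cdot|s)$, and put

$$Z(s)=\sum_y\prod_i\pi_i(y|s)^{\mu_i}=\frac{P_s(g)}{\prod_iP_s(f_i)^{\mu_i}} .$$

Hölder's inequality and (1) give $e^{-\Lambda}\le Z(s)\le1$. Complete responses have $Z=1$.

Prefix probabilities satisfy $q(s)=e^{D(s)}\prod_i\pi_i(s)^{\mu_i}$ and $\pi_\mu(s)=\frac{Z(s)}{Z(\emptyset)}\prod_i\pi_i(s)^{\mu_i}$. Splitting the sum that defines $Z(s)$ according to the next token, and dividing these two formulas, gives

$$\sum_vq(v|s)Z(sv)=e^{c(s)}Z(s),\qquad\log\frac{q(s)}{\pi_\mu(s)}=D(s)+\log\frac{Z(\emptyset)}{Z(s)}.\tag{6}$$

**Second step: upper bound.** Put $z=Z(\emptyset)$. Telescoping the first identity along $y\sim q$ gives

$$1-z=\mathbb E_q\sum_{t=1}^T\big(e^{c(y_{<t})}-1\big)Z(y_{<t})\ge e^{-\Lambda}\,\mathbb E_q\sum_{t=1}^T\big(e^{c(y_{<t})}-1\big).\tag{7}$$

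Since $e^c-1\ge c$, the second identity yields

$$\mathrm{KL}(q\|\pi_\mu)=\mathbb E_qD(y)+\log z\le e^\Lambda(1-z)+\log z .$$

The right side is nonincreasing for $z\ge e^{-\Lambda}$, so it is at most $e^\Lambda-1-\Lambda$. Jensen's inequality in (7) also gives $\mathbb E_qD(y)\le\Psi_T$, and hence $\mathrm{KL}(q\|\pi_\mu)\le\Psi_T$.

**Third step: lower bound.** Let $P$ be a finitely supported maximizer of (1). The vocabulary consists of a filler and the atoms of $P$. Until an atom has appeared, the base policy emits the filler with probability $p$ and otherwise draws an atom from $P$. If none has appeared by step $T$, it draws one then. After the atom it emits fillers. The reward vector is the atom.

After any initial run of fillers we have $P_s=P$. Hence $z=e^{-\Lambda}$, and before step $T$ every expert continues the run with probability $p$. The conflict there satisfies $e^{-c}=p+(1-p)e^{-\Lambda}$. At step $T$ it is $\Lambda\ge c$.

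For $n\ge1$, choose $p$ so that $e^c=1+(e^\Lambda-1)/n$. The soup then ends the run with probability

$$(1-p)e^{-\Lambda}e^c=\frac{e^c-1}{e^\Lambda-1}=\frac1n$$

at each step before $T$. Therefore

$$\mathrm{KL}(q\|\pi_\mu)\ge c\sum_{t=0}^{T-1}\Big(1-\frac1n\Big)^t-\Lambda=\Psi_n\Big(1-\Big(1-\frac1n\Big)^T\Big)-\Lambda .$$

Taking $n=T$ gives the bound for length $T$. Letting $T\to\infty$ and then $n\to\infty$ gives $e^\Lambda-1-\Lambda$. ∎

### A.2 Proof of Proposition 1

Choose $\gamma\in(1-\delta,1)$ and $T$ with $\gamma^{T-1}<\delta$. The base policy is uniform on $\{0,1,2\}^T$. If the first nonzero token is $i$ and occurs at step $t$, set $r_i=\gamma^{t-1}$. All other rewards are $0$.

As $\beta\to0$, the quantity $\beta\log\mathbb E_0[e^{r_i/\beta}|s]$ tends to the largest value of $r_i$ reachable from $s$. In particular $\mathbb E_{\pi_i}r_i\to1$.

Consider the prefix of $t-1$ zeros, with $t<T$. Up to a common shift, $\beta$ times the soup's logits for the tokens $0,1,2$ tend to $\gamma^t$, $\lambda_1\gamma^{t-1}$ and $\lambda_2\gamma^{t-1}$, uniformly in $\lambda$. Since $\gamma>1-\delta\ge\max_i\lambda_i$, the soup begins with $T-1$ zeros with probability tending to $1$. Both rewards are then at most $\gamma^{T-1}$. Every KL penalty is at most $\beta T\log3$. ∎

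### A.3 Proof of Theorem 2

Let $\Lambda=\Lambda_\mu(\mathcal L)$, and let $h=\sum_j\alpha_jf_j$ satisfy (2). In particular $h>0$.

**First step: the optimal rule.** Define $q\propto\pi_0h(r)$. With $\pi^{(0)}=\pi_0$, its prefix probabilities are proportional to

$$\sum_j\alpha_j\,\mathbb E_0[f_j(r)]\,\pi^{(j)}(s).$$

So $q(v|s)=q(sv)/q(s)$ is a token-level rule. The variable $X=\log(g/h)$ lies in $[0,\Lambda]$. Writing $\mathbb E_qX=p\Lambda$, convexity of the exponential gives

$$\mathrm{KL}(q\|\pi_\mu)=\log\mathbb E_qe^X-\mathbb E_qX\le\log(1+p(e^\Lambda-1))-p\Lambda\le S(\Lambda).$$

**Second step: two indistinguishable futures.** Let $A^+=\{g=e^\Lambda h\}$, $A^-=\{g=h\}$ and $f=(f_0,\dots,f_M)$. We claim that $0$ lies in the convex hull of the compact set $f(A^+)\cup(-f(A^-))$.

Otherwise, separation gives $u\in\mathrm{span}(f_j)$ that is positive on $A^+$ and negative on $A^-$. For small $t>0$, the function $h+tu$ then satisfies both inequalities of (2) strictly on the whole cube. This contradicts the minimality of $\Lambda$.

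We thus obtain finitely supported measures $P^\pm$ on $A^\pm$, not both zero, with the same integrals of $f$. Since $f_0=1$, their masses agree, and we normalize them. As $P^+(h)=P^-(h)$, we have

$$P^+(f_j)=P^-(f_j)\ \text{ for all }j,\qquad P^+(g)=e^\Lambda P^-(g).\tag{8}$$

**Third step: the hard instance.** Let $T=2$. The first token is uniform on $[n]$. The second is drawn from $P^+$ if the first lies in a set $U$ of size $pn$, and from $P^-$ otherwise. The reward vector is the second token.

By (8), every ingredient is uniform on the first token, and no training value depends on $U$. A rule's first-token law $\nu$ is therefore independent of $U$. We may assume that it is supported on $[n]$, since otherwise the regret is infinite.

The first-token law of $\pi_\mu$ is proportional to $e^{\Lambda\mathbf 1_U}$. Data processing, averaged over a uniformly random $U$, gives

$$\mathbb E_U\mathrm{KL}(q\|\pi_\mu)\ge\mathrm{KL}(\nu\|\mathrm{Unif})+\log(1+p(e^\Lambda-1))-p\Lambda .$$

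The supremum over rational $p$ is at least $S(\Lambda)$. For the library of experts, every soup is uniform on the first token. The same bound thus holds for all $\lambda$ simultaneously.

**Fourth step: the $N$ experts.** Let $P$ maximize (1), and put $h=P(g)\sum_i\mu_if_i/P(f_i)$. Differentiating (1) in the direction of a point mass gives $h\le g$. The AM–GM inequality gives $h\ge e^{-\Lambda_\mu}g$. Hence $\Lambda_\mu(\mathcal L)\le\Lambda_\mu$, and the first step applied to this $h$ is the stated coin flip.

Conversely, choose $r^\circ\in[0,1]^N$ with $f_i(r^\circ)=P(f_i)$ for all $i$. Any pair $(h,\Lambda)$ satisfying (2) has

$$e^{\Lambda_\mu}P(g)=g(r^\circ)\le e^\Lambda h(r^\circ)=e^\Lambda P(h)\le e^\Lambda P(g).$$

So $\Lambda_\mu(\mathcal L)\ge\Lambda_\mu$. ∎

### A.4 Proof of Theorem 3

The assumptions give $\varepsilon B\ge1$ and $B\ge4000$.

#### A.4.1 Upper bound

By Theorem 2, it suffices to ensure that $\Lambda_\mu(\mathcal L)\le\varepsilon B$ for all $\mu$. We give two libraries of MORL runs.

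**A net.** Train on an $\varepsilon$-net of $\Delta_N$ in $\ell_1$, of size at most $(3/\varepsilon)^N$. This suffices because $\log(g_\mu/g_{\mu'})$ has oscillation $B\|\mu-\mu'\|_1$.

**A lattice.** Let $k=30\lceil B\rceil$. Train on the preferences $\alpha/k$, where $\alpha\in\mathbb Z_{\ge0}^N$ has sum $k$. The polynomials $\ell_\alpha(\mu)=\prod_i\binom{k\mu_i}{\alpha_i}$ satisfy $\ell_\alpha(\alpha'/k)=\mathbf 1_{\alpha=\alpha'}$. By counting dimensions, they form the Lagrange basis for polynomials of degree at most $k$ on $\Delta_N$.

For $x\ge0$, the number $|\binom xj|$ is at most the coefficient of $t^j$ in $(1-t)^{-x}$. Multiplying these series gives

$$\sum_\alpha|\ell_\alpha(\mu)|\le\binom{2k-1}k\le4^k-1 .$$

For each $r$, Taylor's theorem approximates $\mu\mapsto g_\mu(r)$ within $e^BB^k/k!$ by a polynomial of degree less than $k$. Consequently

$$\Big|g_\mu-\sum_\alpha\ell_\alpha(\mu)g_{\alpha/k}\Big|\le e^B(4eB/k)^k\le e^{B-k}\le\tfrac13 .$$

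Since $g_\mu\ge1$, we get $\Lambda_\mu(\mathcal L)\le\log2\le\varepsilon B$. The library has size at most $\binom{N+k}N=\prod_{i\le N}(1+k/i)\le\binom{N+\lceil B\rceil}N^{30}$.

#### A.4.2 Lower bound

**First step: reduction to a dimension bound.** Suppose that a library of size $M$ achieves regret $\varepsilon$, with a rule that inspects at most $Q\le e^{\varepsilon B}$ responses per token. Fix $\mu$ and put $\Lambda=\Lambda_\mu(\mathcal L)$. Use the hard instance of A.3 with $n=2(Q+1)$ and $U=\{v^*\}$, where $v^*$ is uniform.

Run the rule until it emits its first token, answering every inspection as though it lay outside $U$. It touches at most $Q+1$ first tokens, including the emitted one. If $v^*$ is not among them, the true run is identical. So for some $v^*$, the rule misses $U$ with probability at least $\frac12$.

The target misses $U$ with probability at most $ne^{-\Lambda}$. Data processing gives $\varepsilon B\ge\frac12(\Lambda-\log n)-\log2$, and so $\Lambda\le3\varepsilon B+\log16\le6\varepsilon B$.

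The space $W=\mathrm{span}(f_0,\dots,f_M)$ therefore contains, for every $\mu$, a function $h_\mu$ with

$$e^{-6\varepsilon B}g_\mu\le h_\mu\le g_\mu.\tag{9}$$

**Second step: few rewards.** Suppose that $N\le B/2000$. Put $u=\min(1/\varepsilon,B/N)\ge2000$, $m=\lfloor u^{1/3}/6\rfloor\ge2$ and $n=\lfloor N/2\rfloor$. For $x\in[0,1]^n$, define a preference and a reward vector by

$$\mu(x)=\tfrac1n(x_j,\,1-x_j)_{j\le n},\qquad r(x)=\big(1-(1-x_j)^2,\ 1-x_j^2\big)_{j\le n},$$

padded with a zero if $N$ is odd. Expanding the inner product gives

$$g_{\mu(x)}(r(x'))/g_{\mu(x)}(r(x))=e^{-B\|x-x'\|_2^2/n}.$$

A ball of radius $\sqrt n/(5m)$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}/(5m))^n\le m^{-n}$. The cube therefore contains $m^n$ points at pairwise distance at least $\sqrt n/(5m)$. On these points, consider the matrix $h_{\mu(x)}(r(x'))/g_{\mu(x)}(r(x))$.

By (9), its diagonal entries are at least $e^{-6\varepsilon B}$. Its other entries are positive and at most $e^{-B/(25m^2)}$. Moreover,

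$$6\varepsilon B+n\log m\le\frac Bu(6+\log m)\le\frac B{25m^2}.$$

The matrix is thus strictly diagonally dominant, and has full rank. Hence $M+1\ge m^n$, so $\log(M+1)=\Omega(N\log u)$. This proves the theorem in this range, where $\log\binom{N+\lceil B\rceil}N=O(N\log(B/N))$.

If $N>B/2000$, apply the same argument to the first $\lfloor B/2000\rfloor\ge2$ rewards. This gives

$$\log(M+1)=\Omega(B).\tag{10}$$

**Third step: many rewards.** Suppose that $N\ge B$. Put $k=\lfloor B/4\rfloor$ and $n=\lfloor N/k\rfloor\ge N/B$. Restrict $W$ to reward vectors $x\in\{0,1\}^{k\times n}$, with the remaining rewards zero. Use the $L^2$ inner product of the uniform measure.

For $\sigma\in[n]^k$, let $x_\sigma=(x_{j,\sigma_j})_{j\le k}$. Let $h_\sigma$ be the function in (9) for the uniform preference on these $k$ coordinates. It approximates $e^{B|x_\sigma|/k}$, where $|\cdot|$ is the Hamming weight.

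Every multilinear polynomial $p$ on $\{0,1\}^k$ of degree at most $k/2$ satisfies, by Möbius inversion,

$$p(1,\dots,1)=\sum_{|J|\le k/2}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}p(\mathbf 1_I).$$

So there is a function $w$ on $\{0,1\}^k$, orthogonal to all such polynomials, with $w(1,\dots,1)=1$. Its other nonzero values lie at Hamming weight at most $k/2$ and have total absolute value at most $3^k$.

Put $\psi_\sigma(x)=2^kw(x_\sigma)$. Then $\|\psi_\sigma\|^2\le4\cdot18^k$ and

$$\langle h_\sigma,\psi_\sigma\rangle\ge e^{(1-6\varepsilon)B}-3^ke^{B/2}\ge\tfrac12e^{(1-6\varepsilon)B}.$$

Since $\|h_\sigma\|\le e^B$, the projection of $\psi_\sigma$ on $W$ has squared norm at least $\frac14e^{-12\varepsilon B}$.

The Fourier expansion of $\psi_\sigma$ involves only sets $\{(j,\sigma_j):j\in J\}$ with $|J|>k/2$. For uniform $\sigma$, any given set is of this form with probability at most $n^{-k/2}$. By Cauchy–Schwarz and Parseval, every unit vector $\phi$ then has

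$$\mathbb E_\sigma\langle\phi,\psi_\sigma\rangle^2\le4\cdot18^kn^{-k/2}.$$

Summing over an orthonormal basis of $W$ gives $M+1\ge n^{k/2}e^{-12\varepsilon B}/(16\cdot18^k)$. Hence

$$\log(M+1)\ge\tfrac B9\log(N/B)-B.$$

Together with (10), this yields $\log(M+1)=\Omega(B\log(2+N/B))$ for all $N>B/2000$. Since $\log\binom{N+\lceil B\rceil}N=O(B\log(2+N/B))$, the proof is complete. ∎

### A.5 Proof of Theorem 4

Implicit constants depend only on $K$, and matrix inequalities are entrywise. Fix $\mu$ and put

$$F=B\langle\mu,r\rangle,\qquad m_j=\mathbb E_0[F|y_{\le j}],\qquad u_j=\log\mathbb E_0[e^F|y_{\le j}]-m_j .$$

Then $\pi_\mu(y_j|y_{<j})\propto\pi_0(y_j|y_{<j})e^{m_j+u_j}$, and $m_j$ is linear in $\mu$. The main task is to prove that $\delta_ju_j=O(\eta^2)$.

**First step: first differences.** Let $E_j$ be the matrix that keeps only row $j$ of $C$. Averaging over token $j$ gives $\delta_im_{j-1}\le\delta_im_j+C_{ji}\delta_jm_j$. In vector form, $\delta m_{j-1}\le(I+E_j)^\top\delta m_j$. Every product $(I+E_l)\cdots(I+E_j)$ with $l\ge j$ is at most $\Gamma$, so

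$$\delta_im_j\le K\max_l\delta_lF.\tag{11}$$

This holds for any function $F$. For ours, the right side is at most $x:=K^2\eta$, which we may assume is at most $1$.

**Second step: second differences.** The discrete product rule gives, for distinct $i,k<j$,

$$\delta_{ik}m_{j-1}\le\delta_{ik}m_j+C_{ji}\delta_{jk}m_j+C_{jk}\delta_{ij}m_j+xC_{jik}.$$

The matrices $H_j=(\delta_{ik}m_j)_{i,k}$ therefore satisfy

$$H_{j-1}\le(I+E_j)^\top H_j(I+E_j)+x(C_{jik})_{i,k}.$$

Iterating gives $H_j\le H:=\Gamma^\top A\Gamma$, where $A_{ik}=\delta_{ik}F+x\sum_jC_{jik}$. By Assumption 1, the row sums of $H$ are $O(\eta)$.

**Third step: the nonlinear part.** At a prefix $y_{<j}$, abbreviate $\pi=\pi_0(\cdot|y_{<j})$ and $m=m_j(y_{<j},\cdot)$. Put $p\propto\pi e^m$ and $\kappa=\log\pi(e^m)-\pi(m)$. Then

$$u_{j-1}=\kappa+\log p(e^{u_j}).$$

Replace token $i<j$. This moves $\pi$ by at most $C_{ji}$ in total variation, and it adds to $m$ a function $\xi$ of oscillation at most $H_{ij}$. We make the two changes one after the other, along line segments. The oscillation of $m$ stays at most $x$.

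- *Changing $m$.* The law $p$ moves by at most $H_{ij}$ in total variation. The derivative of $\kappa$ is $(p-\pi)(\xi)$. It is at most $xH_{ij}$ in absolute value, because $p$ is within $x$ of $\pi$.
- *Changing $\pi$.* For a set $V$ of tokens, the gradient of $p(V)$ is $e^m(\mathbf 1_V-p(V))/\pi(e^m)$, of oscillation at most $e^x$. The gradient of $\kappa$ is $e^m/\pi(e^m)-m$, of oscillation at most $x(e^x-1)\le2x^2$. So $p$ moves by at most $e^xC_{ji}$, and $\kappa$ by at most $2x^2C_{ji}$.

Put $w_j=\delta_ju_j$. Moving $p$ by $\tau$ in total variation changes $\log p(e^{u_j})$ by at most $\tau(e^{w_j}-1)$. Replacing token $i$ inside $u_j$ changes it by at most $\delta_iu_j$. This bounds $\delta_iu_{j-1}-\delta_iu_j$. Summing over $j>i$ and using $u_T=0$, we get

$$w_i\le b+\sum_{j>i}(e^xC_{ji}+H_{ij})(e^{w_j}-1),\tag{12}$$

where $b=\max_i\sum_j(2x^2C_{ji}+xH_{ij})=O(\eta^2)$.

We show by backward induction that $w_i\le2Kb\le x$ when $\eta$ is small. Suppose that $w_j\le x$ for all $j>i$, so that $e^{w_j}-1\le e^xw_j$. Put $w^*=\max_{l\ge i}w_l$. For every $l\ge i$, (12) gives

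$$w_l\le b+O(\eta)w^*+\sum_{j>l}C_{jl}w_j .$$

Solving this triangular system yields $w^*\le K(b+O(\eta)w^*)$. Thus $w^*\le2Kb$ for small $\eta$, which closes the induction.

**Fourth step: the regret of $q_\mu$.** We now mark the preference by a superscript. Since $m_j^\lambda$ is linear in $\lambda$, the next-token laws of both $q_\lambda$ and $\pi_\lambda$ are proportional to

$$\pi_0(\cdot|y_{<j})\exp\big(m_j^\lambda+\text{a term of oscillation }O(\eta^2)\big).\tag{13}$$

If $p_t\propto pe^{t\xi}$, Taylor's formula gives

$$\mathrm{KL}(p\|p_1)=\int_0^1(1-t)\mathrm{Var}_{p_t}(\xi)\,dt.\tag{14}$$

Each token therefore contributes $O(\eta^4)$ to $\mathrm{KL}(q_\mu\|\pi_\mu)$. As $\beta T=1/\eta$, this proves (3).

**Fifth step: the whole front.** Apply (14) to the next-token laws of $q_\lambda$ and $\pi_\mu$. By (13), all the laws $p_t$ have density $1+O(\eta)$ with respect to $\pi_0(\cdot|y_{<j})$. Hence

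$$\mathrm{KL}(q_\lambda\|\pi_\mu)=\tfrac12\mathbb E_{q_\lambda}G+O(T\eta^3),\qquad G(y)=\sum_j\mathrm{Var}_{\pi_0(\cdot|y_{<j})}(m_j^\lambda-m_j^\mu).$$

The first two steps give $\delta_iG=O(\eta^2)$. By (11), each function $\mathbb E_0[G|y_{\le j}]$ has oscillation $O(\eta^2)$ in $y_j$. The next-token laws of $q_\lambda$ and $\pi_0$ are within $O(\eta)$ in total variation. Telescoping over $j$ thus gives $\mathbb E_{q_\lambda}G=\mathbb E_0G+O(T\eta^3)$.

By orthogonality of martingale increments, $\mathbb E_0G=B^2\mathrm{Var}_0\langle\lambda-\mu,r\rangle$. Multiplying by $\beta$ proves (4).

Finally, take $\mu$ to be the $k$-th vertex in (4), and apply it to $q_\lambda$ and to each expert. Equation (5) follows from

$$\sum_i\lambda_i\mathrm{Var}_0(r_i-r_k)-\mathrm{Var}_0(\langle\lambda,r\rangle-r_k)=\sum_i\lambda_i\mathrm{Var}_0(r_i-\langle\lambda,r\rangle).\qquad∎$$

### A.6 Proof of Lemma 1

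Constants may depend on the networks but not on $T$. Attention takes convex combinations, so all hidden states stay in a bounded set. Put $\epsilon_{li}=1$ if $l=i$ and $\epsilon_{li}=1/T$ otherwise. We claim that, in each layer, the state $h_l$ at position $l$ satisfies

$$\delta_ih_l=O(\epsilon_{li}),\qquad\delta_{ik}h_l=O(\epsilon_{li}\epsilon_{lk})$$

for distinct response positions $i$ and $k$.

The claim holds for embeddings, and for prompt positions by causality. Smooth maps preserve it, since $\delta_{ik}\psi(h)=O(\delta_{ik}h+\delta_ih\,\delta_kh)$ on bounded sets.

An attention output is a ratio of averages of smooth functions $\psi(h_l,h_n)$ over at least $T$ positions $n$, with denominator bounded below. Each term has first differences $O(\epsilon_{li}+\epsilon_{ni})$ and second differences $O((\epsilon_{li}+\epsilon_{ni})(\epsilon_{lk}+\epsilon_{nk}))$. The averages of $\epsilon_{ni}$ and $\epsilon_{ni}\epsilon_{nk}$ over $n$ are at most $2/T$ and $3/T^2$. The claim follows by induction on the layers.

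Parts 2 and 3 of Assumption 1 follow by summation. For part 1, bounded logits give $C_{j,j-1}\le\theta$ for some $\theta<1$. So $C\le\theta J+(a/T)L$ for a constant $a$, where $J$ is the subdiagonal shift and $L$ is the strictly lower triangular matrix of ones.

Put $Y=(I-\theta J)^{-1}$. Then $\Gamma\le\sum_n(aYL/T)^nY$ and $YL\le L/(1-\theta)$. The row and column sums of $L^n$ are at most $T^n/n!$. Those of $\Gamma$ are therefore at most $e^{a/(1-\theta)}/(1-\theta)$. ∎

### A.7 Proof of Theorem 5

Write $\Lambda=\Lambda_\mu$. Let $\sigma$ be the prefix at which the guard acts, or the complete response if it never does. It has the same law under $q_\mu$ and $\bar q_\mu$. Put $X=\log(q_\mu(\sigma)/\pi_\mu(\sigma))$.

Since $\mathbb E_0[f_i|s]=\mathbb E_0[f_i]\,\pi_i(s)/\pi_0(s)$, the guard uses the optimal coin flip for the instance rooted at $\sigma$. The chain rule and Theorem 2 give

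$$\mathrm{KL}(\bar q_\mu\|\pi_\mu)\le\mathbb EX+\mathbb P(\text{guard acts})\,S(\Lambda).\tag{15}$$

We always have $D(\sigma)\le2\Lambda$, so (6) gives $X\le3\Lambda$. Thus (15) is at most $4\Lambda$.

For the other bound, let $\varphi(t)=e^{-t}-1+t\ge0$. Since $\mathbb Ee^{-X}=1$, data processing gives

$$\mathbb E\varphi(X)=\mathbb EX\le\mathrm{KL}(q_\mu\|\pi_\mu).$$

The first identity in (6) implies $Z(s)\le e^{-c(s)}$. When the guard acts, the second identity therefore gives $X\ge D(\sigma)+c(\sigma)-\Lambda>\Lambda$, and so $\varphi(X)\ge\varphi(\Lambda)$. Also $S(\Lambda)\le\varphi(\Lambda)$, because

$$\log(1+p(e^\Lambda-1))-p\Lambda=(1-p)\Lambda+\log\big(1-(1-p)(1-e^{-\Lambda})\big)\le(1-p)\varphi(\Lambda).$$

Each term of (15) is hence at most $\mathrm{KL}(q_\mu\|\pi_\mu)$.

Finally, Theorem 1 bounds the worst-case regret of $\bar q_\mu$ by $\beta\min\{2(e^\Lambda-1-\Lambda),4\Lambda\}=O(\beta\min\{\Lambda^2,\Lambda\})$. This is $O(\beta S(\Lambda))$, since $S(\Lambda)\ge\log\cosh(\Lambda/2)$. ∎
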